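\documentclass[onecolumn,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{claim}{Claim}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\smin}{s_{\min}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Short proofs of the alignment condition for high-dimensional dynamics\\ in slowly driven linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Large networks are often modeled as the sum of a strong low-rank matrix and a random matrix of bounded norm. Wan and Rosenbaum found that a stable linear network of this kind, driven by slow, high-dimensional input, responds in many dimensions when the alignment matrix of its low-rank part has no small singular values. Their argument is heuristic, and one of its steps fails. Here, we give two short, complete proofs in their quasi-steady state setting. For their Gaussian random part, with any spectral radius below one, the theorem follows from a change of variables in Gordon's comparison inequality. The second proof uses no probability, only a stability margin, one matrix identity, and the mean value property of harmonic functions. It applies to any random part whose resolvent is uniformly bounded on $[1,\infty)$, even one that depends on the low-rank part. We verify this bound for the usual random networks with spectral radius below one, and show by example that it cannot simply be dropped.
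\end{abstract}

\maketitle

\section{Introduction}

The connectivity of a large network is often dominated by a few singular values~\cite{thibeault}. When such a network receives input in many directions, what prevents its response from collapsing onto a few of them?

Earlier studies describe the dynamics of networks with weak low-rank structure~\cite{mastrogiuseppe18,mastrogiuseppe25} and the covariance spectra of random networks~\cite{husompolinsky}. For a strong low-rank part, $W_0=U\Sigma V^T$, Landau and Sompolinsky~\cite{landau} identified the role of the alignment matrix, $P=V^TU$. Wan and Rosenbaum~\cite{wan} considered linearized dynamics with connectivity $W=W_0+W_1$, where $W_0$ has bounded rank and diverging singular values, $W_1$ is random with bounded norm, and the network is stable with a fixed margin. Their main theorem (Claim~1 of~\cite{wan}) says that slow, high-dimensional input produces a high-dimensional response if the singular values of $P$ stay away from zero.

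Their argument tries to locate an approximate null vector of $I-W$, and the step that locates it is incorrect. The standard repair would combine a resolvent bound for $W_1$ with an isotropic limit law for that resolvent~\cite{tao,orourke} (see Appendix~\ref{AppComparison}). In this study, we need neither the location of a null vector nor an isotropic law.

We first treat the model used in~\cite{wan}, in which $W_1$ has i.i.d.\ Gaussian entries and spectral radius $\rho<1$. One application of Gordon's inequality~\cite{gordon}, a tool recently used for shifted Gaussian matrices by Hu, Song, and Wu~\cite{husongwu}, proves the theorem with an explicit constant. Section~\ref{SGauss} contains the entire proof for this model.

The general statement in~\cite{wan} leaves the distribution of $W_1$ unspecified, and we show by example that it is false for some distributions. We then prove it for every $W_1$ whose resolvent is uniformly bounded on $[1,\infty)$. The idea is that the assumed stability of the network can replace the probabilistic argument: it keeps an $r\times r$ determinant free of zeros, and a bounded analytic function without zeros cannot be very small at one point unless it is small at the others. Finally, we check the resolvent bound for i.i.d.\ and modular networks with $\rho<1$ under standard moment conditions. Both proofs allow any bounded rank, any rate of divergence of the singular values of $W_0$, and correlated inputs.

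\section{High-dimensional dynamics in a network with a Gaussian random part}\label{SGauss}

The model of~\cite{wan} is a network of $N$ nodes with input $\vv x(t)$ and response $\vv z(t)$,
\begin{equation}\label{Emodel}
\tau\frac{d\vv z}{dt}=-\vv z+W\vv z+\vv x,\qquad W=W_0+W_1,\qquad W_0=U\Sigma V^T.
\end{equation}
The $N\times r$ matrices $U$ and $V$ have orthonormal columns, and $\Sigma$ is diagonal with entries $\sigma_1\ge\dots\ge\sigma_r$, where $\sigma_r\to\infty$ as $N\to\infty$. We take $r$ to be fixed (for bounded $r$, take the worst of finitely many constants below). We write $\|\cdot\|$ for the Euclidean and operator norms, $s_k$ for the $k$th largest singular value, $\smin$ for the smallest, and
\[
Q=I-W,\qquad P=V^TU.
\]

As in~\cite{wan}, slow input means that the response is given by the quasi-steady state, $\vv z=Q^{-1}\vv x$. If the input is stationary with positive definite covariance matrix $C^{\vv x}$, the response has covariance
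\begin{equation}\label{Ecov}
C^{\vv z}=Q^{-1}C^{\vv x}Q^{-T}.
\end{equation}
Let $\lambda_k$ and $\mu_k$ be the $k$th largest eigenvalues of $C^{\vv z}$ and $C^{\vv x}$. The response is \emph{low-dimensional} if $\lambda_{k+1}/\lambda_k\to0$ for some bounded sequence $k=k(N)$, and \emph{high-dimensional} otherwise. The same definitions apply to the input, with $\mu_k$ in place of $\lambda_k$.

\subsection{Bounded gain preserves high dimension.}\label{SGain}

For any $W_1$ of bounded norm, it is enough to bound the gain, $\|Q^{-1}\|$. Indeed, $R=Q^{-1}\sqrt{C^{\vv x}}$ has singular values $\sqrt{\lambda_k}$, and $\sqrt{C^{\vv x}}=(I-W_1)R-W_0R$, where the last term has rank at most $r$. Weyl's inequality gives $\sqrt{\mu_{k+r}}\le s_k((I-W_1)R)$, so
\begin{equation}\label{Esandwich}
\frac{\mu_{k+r}}{(1+\|W_1\|)^2}\le\lambda_k\le\|Q^{-1}\|^2\mu_k .
\end{equation}
If both norms are bounded and $\lambda_{k+1}/\lambda_k\to0$, then $\mu_{k+r+1}/\mu_k\to0$. This is a product of $r+1$ ratios of consecutive eigenvalues, so the smallest of those ratios tends to zero. Hence, when the gain is bounded, a low-dimensional response requires a low-dimensional input.

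\subsection{Alignment bounds the gain.}

Now let
\begin{equation}\label{EGauss}
W_1=\frac{\rho}{\sqrt N}Z,\qquad 0\le\rho<1,
\end{equation}
where $\rho$ is fixed and $Z$ has i.i.d.\ standard normal entries, independent of $W_0$. The standard estimate $\Prob(\|Z\|>2\sqrt N+u)\le e^{-u^2/2}$ for $u>0$~\cite{davidson} shows that, almost surely, $\|W_1\|\le2$ for large $N$.

Gordon's inequality replaces the matrix $W_1$ by two independent vectors, $\vv a,\vv b\sim\mathcal N(0,\rho^2I/N)$. For any continuous function $\psi$ of two unit vectors $\vv w,\vv y\in\mathbb R^N$ and any real $c$, it states that
\[
\Prob\Big(\min_{\vv w}\max_{\vv y}\,[\psi(\vv w,\vv y)-\vv y\cdot W_1\vv w]<c\Big)
\le 2\,\Prob\Big(\min_{\vv w}\max_{\vv y}\,[\psi(\vv w,\vv y)+\vv a\cdot\vv y+\vv b\cdot\vv w]\le c\Big)
\]
(see~\cite{gordon}, and Theorem~II.1(i) of~\cite{toh} for this form). Taking $\psi=\vv y\cdot B\vv w$ for a deterministic matrix $B$ gives
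\begin{equation}\label{EGordon}
\Prob\big(\smin(B-W_1)<c\big)\le2\,\Prob\big(\phi(B)\le c\big),\qquad
\phi(B)=\min_{\|\vv w\|=1}\big(\|B\vv w+\vv a\|+\vv b\cdot\vv w\big).
\end{equation}

\begin{claim}\label{CGauss}
In the model given by Eqs.~\eqref{Emodel}, \eqref{Ecov}, and \eqref{EGauss}, suppose that $\smin(P)\ge p$ for a constant $p>0$ and all large $N$. Then, almost surely,
\begin{equation}\label{Ebound}
\limsup_{N\to\infty}\|Q^{-1}\|\le\frac{1+1/p}{(1-\rho)^2},
\end{equation}
and the response to every high-dimensional input is high-dimensional.
\end{claim}

\begin{proof}
Condition on $W_0$. For large $N$ we have $\smin(\Sigma^{-1}-P)\ge p-1/\sigma_r>0$, and multiplying out shows that $I-W_0$ has the inverse
\begin{equation}\label{EA}
A=I+U(\Sigma^{-1}-P)^{-1}V^T,\qquad 1\le\|A\|\le1+1/p+o(1).
\end{equation}
Since $Q=A^{-1}-W_1$, we need a lower bound on $\phi(A^{-1})$. For a unit vector $\vv w$, put $\vv q=A^{-1}\vv w+\vv a$. Then $\vv w=A\vv q-A\vv a$, so
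\[
\|\vv q\|\ge\frac{1-\|A\vv a\|}{\|A\|}\qquad\text{and}\qquad
\vv b\cdot\vv w\ge-\|A^T\vv b\|\,\|\vv q\|-|\vv b\cdot A\vv a|.
\]
Therefore, whenever $\|A^T\vv b\|\le1$,
\begin{equation}\label{Ephi}
\phi(A^{-1})\ge\frac{(1-\|A^T\vv b\|)(1-\|A\vv a\|)}{\|A\|}-|\vv b\cdot A\vv a|.
\end{equation}
Fix a small $\epsilon>0$. Outside an event of probability exponentially small in $N$, the norms $\|\vv a\|$ and $\|\vv b\|$ are at most $\rho+\epsilon$, while $|\vv a\cdot\vv b|$, $\|V^T\vv a\|$, and $\|U^T\vv b\|$ are at most $\epsilon$. By Eq.~\eqref{EA}, the right side of Eq.~\eqref{Ephi} is then at least $(1-\rho)^2/\|A\|-\mathcal O(\epsilon)$. Eq.~\eqref{EGordon} and the Borel--Cantelli lemma give Eq.~\eqref{Ebound}, and Section~\ref{SGain} gives the last assertion.
\end{proof}

Alignment enters only through Eq.~\eqref{EA}. It makes $A$ a bounded, low-rank correction to the identity, and two random vectors hardly feel such a correction.

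\section{Low-dimensional dynamics in a network with an amplifying random part}\label{SExample}

In the general statement of~\cite{wan}, $W_1$ is described as random, independent of $W_0$, bounded in norm, and of spectral radius below one. These properties alone do not suffice. Let $J$ be the $(N-1)\times(N-1)$ matrix with ones just above the diagonal and zeros elsewhere, let $O$ be a uniformly random orthogonal matrix of the same size, and take the block diagonal matrices
\[
W_0=(-N)\oplus0,\qquad W_1=0\oplus2\,OJO^T.
\]
Then $P=-1$, $\|W_1\|=2$, $W_1$ is nilpotent, and the eigenvalues of $W$ are $-N$ and $0$. However, $(I-2J)^{-1}$ has an entry equal to $2^{N-2}$. Also, $\|Q\vv w\|\ge\|\vv w\|$ on a hyperplane, because $J$ is an isometry on a hyperplane. For $C^{\vv x}=I$, it follows that $\lambda_1\ge4^{N-2}$ and $\lambda_2\le1$, so the response is low-dimensional.

Here the random part amplifies input on its own, which is clearly not the situation intended in~\cite{wan}. We next show that excluding such amplification is all that is needed from the randomness.

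\section{General conditions for high-dimensional dynamics}\label{SGeneral}

We keep the three assumptions of~\cite{wan}, except that randomness and independence of $W_1$ are replaced by an explicit bound. Each bound is required for all large $N$, with constants that do not depend on $N$.

\subsection{Assumption 1: The linearized dynamics have a stability margin.}

The dynamics, or their linearization at an equilibrium, obey Eq.~\eqref{Emodel}, and there is a $d>0$ such that every eigenvalue of $W$ has real part less than $1-d$.

\subsection{Assumption 2: The low-rank part is strong and the remainder does not amplify.}

As before, $W_0$ has rank $r$ and $\sigma_r\to\infty$. In addition, there is a $K\ge1$ such that
\begin{equation}\label{EK}
\|W_1\|\le K\qquad\text{and}\qquad\|(\xi I-W_1)^{-1}\|\le K\quad\text{for all real }\xi\ge1.
\end{equation}
The matrix $W_1$ may be deterministic or may depend on $W_0$. In Section~\ref{SEnsembles}, we show that Eq.~\eqref{EK} holds automatically for Eq.~\eqref{EGauss} and other common random models.

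\subsection{Assumption 3: The input is slow and high-dimensional.}

The input is stationary and high-dimensional, and the covariance of the response is given by Eq.~\eqref{Ecov}. Inputs with i.i.d.\ components are a special case.

\subsection{Alignment implies high-dimensional dynamics under Assumptions 1--3.}

\begin{claim}\label{CGeneral}
Under Assumptions 1--3, suppose that $\smin(P)\ge p$ for a constant $p>0$ and all large $N$. Then, for large $N$, $\|Q^{-1}\|$ is bounded by a constant depending only on $r$, $d$, $K$, and $p$, and the response is high-dimensional.
\end{claim}

In particular, under Assumptions 1--3, a low-dimensional response forces $\liminf_N\smin(P)=0$.

\begin{proof}
Let $\delta=\min\{d,1/(2K)\}$, and let $\Omega$ be the set of complex $\zeta$ at distance less than $\delta$ from $[1,\infty)$. On $\Omega$, the matrix $\zeta I-W$ is invertible by Assumption~1, and $G(\zeta)=(\zeta I-W_1)^{-1}$ has norm at most $1/(1/K-\delta)\le2K$ by Eq.~\eqref{EK}. The $r\times r$ matrix $M(\zeta)=\Sigma^{-1}-V^TG(\zeta)U$ satisfies
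\begin{equation}\label{Eidentity}
M(\zeta)\,\Sigma V^T=V^TG(\zeta)\,(\zeta I-W).
\end{equation}
The right side has rank $r$, so the analytic function $\det M$ has no zeros in $\Omega$. Once $\sigma_r\ge1$, we also have $\|M\|\le3K$. Therefore
\[
h(\zeta)=\log\frac{(3K)^r}{|\det M(\zeta)|}=\sum_{k=1}^r\log\frac{3K}{s_k(M(\zeta))}
\]
is harmonic on $\Omega$, and every term of the sum is non-negative.

Alignment bounds $h$ at the point $L=4K/p$. Since $LG(L)=I+W_1G(L)$ and $p\le1$,
\[
\|LM(L)+P\|\le\frac{L}{\sigma_r}+\frac{K}{L-K}\le\frac{2p}{3}
\]
once $\sigma_r\ge3L/p$. Hence $\smin(M(L))\ge p/(3L)$ and $h(L)\le r\log(9KL/p)$.

The mean value property carries this bound to $\zeta=1$. If $\xi,\xi'\ge1$ and $|\xi-\xi'|\le\delta/2$, the disk of radius $\delta/2$ about $\xi$ lies in the disk of radius $\delta$ about $\xi'$, and integrating $h\ge0$ over both gives $h(\xi)\le4h(\xi')$. Thus $h(1)\le4^{\lceil2L/\delta\rceil}h(L)$, which bounds $\|M(1)^{-1}\|\le e^{h(1)}/(3K)$.

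Finally, at $\zeta=1$ we have $GQ=I-GU\Sigma V^T$, and Eq.~\eqref{Eidentity} gives $\Sigma V^TQ^{-1}=M^{-1}V^TG$. Therefore
\begin{equation}\label{EWoodbury}
Q^{-1}=G+GUM^{-1}V^TG
\end{equation}
has norm at most $K(1+e^{h(1)})$, and Section~\ref{SGain} applies.
\end{proof}

\section{Independent weights and modular networks}\label{SEnsembles}

Claim~\ref{CGeneral} applies to each realization of a random network separately. We now check that Eq.~\eqref{EK} holds almost surely for large $N$ in three models, each with a fixed $0<\rho<1$. The results quoted in this section concern $W_1$ alone and serve only to extend the list of models. They are not used in the proof of either claim.

\emph{Gaussian weights.} Let $W_1$ be given by Eq.~\eqref{EGauss} and fix $\xi\ge1$. Eq.~\eqref{Ephi} holds for any invertible $A$. With $A=I/\xi$, it gives $\phi(\xi I)\ge(1-\|\vv a\|)(1-\|\vv b\|)-|\vv a\cdot\vv b|$ when $\|\vv a\|,\|\vv b\|\le1$. As before, $\liminf_N\smin(\xi I-W_1)\ge(1-\rho)^2$ almost surely. This singular value is $1$-Lipschitz in $\xi$, and it is at least $1$ for $\xi\ge3$ once $\|W_1\|\le2$. A sufficiently fine finite grid in $[1,3]$ therefore gives Eq.~\eqref{EK} with $K=2/(1-\rho)^2$.

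\emph{Other i.i.d.\ weights.} Let $W_1=\rho Z/\sqrt N$, where $Z$ is the upper left corner of an infinite i.i.d.\ array with mean zero, variance one, and finite fourth moment. Bai and Yin~\cite{baiyin} proved that $\limsup_N\|W_1^m\|\le(m+1)\rho^m$ almost surely for each $m\ge1$ (see also Theorem~1.4 of~\cite{tao}). Choose $m$ with $(m+1)\rho^m<1/2$. For large $N$ and all $\xi\ge1$, the Neumann series gives $\|(\xi I-W_1)^{-1}\|\le\sum_{j\ge0}\|W_1^j\|\le2\sum_{j<m}2^j$, so we can take $K=2^{m+1}$.

\emph{Modular networks.} Let $W_1=\rho X$, where the entries of $X$ are independent and centered, with variances that may depend on the populations they connect. Assume that the entries of $\sqrt NX$ have variances uniformly bounded away from zero and uniformly bounded moments of each order, and that the matrix of variances of $X$ has spectral radius one. Erd\H os, Kr\"uger, and Renfrew (Lemma~3.5 and Corollary~3.6 of~\cite{ekr}) showed that, for each $\epsilon>0$, the norm of $(\zeta I-X)^{-1}$ is bounded by a constant on $|\zeta|\ge1+\epsilon$ with probability $1-\mathcal O(N^{-2})$. Cauchy's formula then bounds $\|X\|$ as well, and taking $1+\epsilon=1/\rho$ gives Eq.~\eqref{EK}.

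\section{Discussion}

Both proofs show that an aligned low-rank part, however strong, leaves the gain of the network bounded. For a Gaussian random part with $\rho<1$, this comes down to an estimate on two random vectors. Under Assumptions 1 and 2, it comes from stability, at the price of a much larger constant. Because the second argument does not use independence, it also covers cases in which $W_0$ is obtained by truncating the singular value decomposition of $W$, provided the remainder satisfies Eq.~\eqref{EK}.

Like Claim~1 of~\cite{wan}, our results concern linearized dynamics in the quasi-steady state. We have not addressed the extension to fast inputs discussed there, or the converse of the theorem.

\appendix

\section{Comparison to earlier arguments}\label{AppComparison}

The theorem, the model, and the idea of reducing the problem to $\smin(Q)$ are due to Wan and Rosenbaum~\cite{wan}. Their proof takes a unit vector with $Q\vv z=o(1)$ and makes two assertions about it, neither of which uses a condition on $P$. The first, $U^TW_1\vv z=o(1)$, is justified by independence, although $\vv z$ depends on $W_1$. The second is $\Pi\vv z=o(1)$, where $\Pi=I-UU^T$. For Eq.~\eqref{EGauss} with $\rho>0$, no approximate null vector has this property. Indeed, $\Pi Q\vv z=\Pi\vv z-\Pi W_1\vv z$, so the property would give $\Pi W_1U(U^T\vv z)=o(1)$ with $\|U^T\vv z\|\to1$, whereas all $r$ singular values of $\Pi W_1U$ tend to $\rho$. This agrees with the non-normal example in~\cite{wan}, where the amplified direction makes an angle of $31^\circ$ with the column space of $U$.

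A rigorous proof for i.i.d.\ weights can be assembled from work on outlier eigenvalues. The matrix $M$ is the usual tool in that work~\cite{benaych,tao,orourke}, and Eq.~\eqref{EWoodbury} is the Woodbury identity. One would bound $G(1)$ using~\cite{baiyin} and then establish the isotropic law $V^TG(1)U=P+o(1)$. Tao obtains this law from Lemma~2.3 of~\cite{tao}, whose proof uses truncation, concentration of measure, and a combinatorial moment comparison. O'Rourke and Renfrew~\cite{orourke} extend it to elliptic matrices. Claim~\ref{CGauss} needs neither of these two ingredients. Claim~\ref{CGeneral} keeps a resolvent bound but removes the isotropic law, since it never computes $M(1)$.

Bounding smallest singular values is a classical use of Gordon's inequality~\cite{davidson}. The closest work to Section~\ref{SGauss} is that of Hu, Song, and Wu~\cite{husongwu}, who apply it to a square Gaussian matrix with a general deterministic shift and determine the order of the expected smallest singular value. We do not use their results, but we claim no novelty for this use of the inequality. Our calculation is short because of the special form of Eq.~\eqref{EA}.

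The mean value step in Claim~\ref{CGeneral} is Harnack's inequality. Applying it to the logarithm of a zero-free determinant is an established way to bound non-selfadjoint resolvents; see, for example, Section~6.4 of Martinez, Ramond, and Sj\"ostrand~\cite{martinez}. Our contribution is the observation that the hypotheses of~\cite{wan} supply what this method needs: stability gives the zero-free region, and alignment gives one point in it where the determinant is not small. Finally, Eq.~\eqref{Esandwich} is a standard interlacing argument, of the kind applied to covariance spectra by Hu and Sompolinsky~\cite{husompolinsky}.

\begin{thebibliography}{99}

\bibitem{thibeault} V. Thibeault, A. Allard, and P. Desrosiers, The low-rank hypothesis of complex systems, Nat. Phys. \textbf{20}, 294 (2024).

\bibitem{mastrogiuseppe18} F. Mastrogiuseppe and S. Ostojic, Linking connectivity, dynamics, and computations in low-rank recurrent neural networks, Neuron \textbf{99}, 609 (2018).

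\bibitem{mastrogiuseppe25} F. Mastrogiuseppe, J. Carmona, and C. K. Machens, Stochastic activity in low-rank recurrent neural networks, PLoS Comput. Biol. \textbf{21} (2025).

\bibitem{husompolinsky} Y. Hu and H. Sompolinsky, The spectrum of covariance matrices of randomly connected recurrent neuronal networks with linear dynamics, PLoS Comput. Biol. \textbf{18}, e1010327 (2022).

\bibitem{landau} I. D. Landau and H. Sompolinsky, Macroscopic fluctuations emerge in balanced networks with incomplete recurrent alignment, Phys. Rev. Research \textbf{3}, 023171 (2021).

\bibitem{wan} Y. Wan and R. Rosenbaum, High-dimensional dynamics in low-dimensional networks, arXiv:2504.13727 (2025).

\bibitem{tao} T. Tao, Outliers in the spectrum of iid matrices with bounded rank perturbations, Probab. Theory Relat. Fields \textbf{155}, 231 (2013), arXiv:1012.4818.

\bibitem{orourke} S. O'Rourke and D. Renfrew, Low rank perturbations of large elliptic random matrices, Electron. J. Probab. \textbf{19} (2014), arXiv:1309.5326.

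\bibitem{gordon} Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics Vol.~1317 (Springer, 1988), p.~84.

\bibitem{husongwu} X. Hu, Z. Song, and X. Wu, Least singular values of Gaussian matrices with deterministic shifts, arXiv:2610.27008 (2026).

\bibitem{davidson} K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1 (North-Holland, 2001), p.~317.

\bibitem{toh} C. Thrampoulidis, S. Oymak, and B. Hassibi, The Gaussian min-max theorem in the presence of convexity, arXiv:1408.4837 (2014).

\bibitem{baiyin} Z. D. Bai and Y. Q. Yin, Limiting behavior of the norm of products of random matrices and two problems of Geman--Hwang, Probab. Theory Relat. Fields \textbf{73}, 555 (1986).

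\bibitem{ekr} L. Erd\H os, T. Kr\"uger, and D. Renfrew, Power law decay for systems of randomly coupled differential equations, SIAM J. Math. Anal. \textbf{50}, 3271 (2018), arXiv:1708.01546.

\bibitem{benaych} F. Benaych-Georges and R. R. Nadakuditi, The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices, Adv. Math. \textbf{227}, 494 (2011).

\bibitem{martinez} A. Martinez, T. Ramond, and J. Sj\"ostrand, Resonances for non-analytic potentials, Anal. PDE \textbf{2}, 29 (2009), arXiv:0805.1596.

\end{thebibliography}

\end{document}
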